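# Singular Sets of Two Distance Functions and Bodies of Constant Width

Claude

*Autonomous unpublished manuscript*

For a compact convex subset of Euclidean $\mathbb R^n$ that is not a ball, the Hausdorff dimensions of the singular sets of the oriented distance function and of the farthest distance function are shown to add up to at least $n$. For a body of constant width the two sets coincide, and their dimension is at least $(2n-1)/3$ if the body is not a ball and has a $C^3$ support function. The latter bound is attained for $n=2,5,8,14,26$.

*Keywords:* Oriented distance function, farthest distance function, Fenchel conjugate, medial axis, constant width, Cartan cubic.

*2020 Mathematics Subject Classification:* 52A20, 26B25, 53C40.

## 1. Introduction

Let $C$ be a nonempty compact convex subset of the Euclidean space $\mathbb R^n$, $n\ge2$. Its oriented distance function and its farthest distance function are the convex functions
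$$\Delta_C:=d_C-d_{\mathbb R^n\setminus C},\qquad F_C(x):=\max_{c\in C}\|x-c\|,$$
where $d_A$ denotes the distance to $A$. Let $M_C$ and $N_C$ be the sets where $\Delta_C$ and $F_C$, respectively, fail to be differentiable. When $C$ has interior points, $M_C$ is its *medial axis*: it consists of the interior points with several nearest boundary points, together with the nonsmooth boundary points. The set $N_C$ then consists of the points with several farthest points in $C$.

Martínez-Legaz [13] (see also [14]) characterized both kinds of functions through the positively homogeneous extension $\eta_f$ of the restriction of $f^*$ to the unit sphere. He pointed out that the two characterizations differ essentially only in that $\eta_f$ is convex in one case and concave in the other. When both functions come from the same set $C$, their conjugates are, up to signs, the convex and the concave envelope of a single function on the sphere. This suggests a question: *how small can $M_C$ and $N_C$ be at the same time?* The question is most demanding for bodies of constant width, for which $F_C-\Delta_C$ is constant and $M_C=N_C$.

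We prove the following for sets $C$ that are not balls.

- One always has $\dim M_C+\dim N_C\ge n$, and every pair of integers in $[1,n-1]$ with sum at least $n$ occurs (Theorem 3.1 and Proposition 3.3). For bodies of constant width this gives $\dim M_C\ge n/2$.
- If $C$ has constant width and a $C^3$ support function, then $\dim M_C\ge(2n-1)/3$ (Theorem 4.1, the main result).
- Equality holds in the plane, and for real analytic bodies in dimensions $5,8,14,26$ built from Cartan's cubics [6] (Theorem 5.1).

Earlier work on the size of such singular sets treats one function at a time. Upper bounds follow from the rectifiability theorems in [2, 19], and a recent treatment for medial axes in normed spaces is [9]. Local lower bounds come from the propagation of singularities [1]. The dimension is known to be an integer for smooth Riemannian cut loci [12], though it need not be for general convex functions [16]. For definable sets it is computed from the sets of nearest points in [5]. Our Theorem 2.1 is a dual version of facts of this kind, and is included as a tool. That $M_C$ meets $N_C$ follows from the description of the minimal spherical shell in [4].

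The idea of playing off the two extreme curvatures of a submanifold of the sphere against each other comes from the theory of the spherical two-piece property and of taut submanifolds [3, 7]. The set to which we apply it, however, is not known in advance to be a manifold. The numbers in our main result are those of Zak's theorem on linear normality and Severi varieties [20], which we do not use. We know of no earlier form of either dimension inequality. For background on constant width we refer to [15].

We will use the following notation. The closed unit ball and the unit sphere are $B$ and $S$, and $\kappa_n$ is the volume of $B$. Singletons count as balls. We write $\mathcal H^k$ for Hausdorff measure and $\dim$ for Hausdorff dimension. A set is *countably $k$-rectifiable* if it is covered by countably many Lipschitz images of $\mathbb R^k$. For a convex function $f$, the Fenchel conjugate and subdifferential are $f^*$ and $\partial f$; if $f$ is finite, $\Sigma(f)$ is its set of points of nondifferentiability. As in [13],
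$$\sigma_C(u):=\max_{c\in C}\langle c,u\rangle,\qquad \tau_C(u):=\min_{c\in C}\langle c,u\rangle=-\sigma_C(-u).$$
The set $C$ has *constant width* $w$ if $\sigma_C-\tau_C=w$ on $S$. All measures other than $\mathcal H^k$ are Borel probability measures.

Section 2 expresses the dimension of a singular set in terms of the conjugate. Section 3 deals with general sets, Section 4 with smooth bodies of constant width, and Section 5 with the extremal examples.

## 2. The singular set in terms of the conjugate function

In this section both distance functions are treated at once. For a continuous function $h:S\to\mathbb R$, put
$$f_h(x):=\max_{u\in S}\{\langle x,u\rangle-h(u)\}.$$
Then
$$\Delta_C=f_{\sigma_C},\qquad F_C=f_{\tau_C}.\tag{1}$$
The first equality is [8, Remark 4.2], and the second follows from $\|y\|=\max_{u\in S}\langle y,u\rangle$.

Since the convex hull of the graph of $h$ is compact, $f_h^*$ has domain $B$, and
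$$f_h^*(p)=\min\Big\{\int h\,d\mu:\ \mu\text{ is a measure on }S\text{ with barycenter }p\Big\}.\tag{2}$$
A measure whose barycenter is close to $u\in S$ is concentrated near $u$. Hence $f_h^*$ is continuous on $B$ and equals $h$ on $S$. The set $\partial f_h(x)$ is the convex hull of the maximizers in the definition of $f_h(x)$. It therefore meets $\operatorname{int}B$ exactly when it is not a singleton, so that
$$\Sigma(f_h)=\bigcup_{p\in\operatorname{int}B}\partial f_h^*(p).\tag{3}$$

**Theorem 2.1.** *Let $h:S\to\mathbb R$ be continuous, $k\in\{0,\dots,n-1\}$ and $m:=n-1-k$. The following statements are equivalent:*

(a) $\mathcal H^{k+1}(\Sigma(f_h))=0$.

(b) *For every affine subspace $H$ of codimension at most $m$ and every $p\in H\cap B$, the minimum in* (2) *is attained by a measure on $H\cap S$.*

(c) $\dim\partial f_h(x)\ge m+1$ *for every* $x\in\Sigma(f_h)$.

(d) $\Sigma(f_h)$ *is countably $k$-rectifiable.*

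*Proof.* (a) ⇒ (b) We may assume that $p\in\operatorname{int}B$ and, after shrinking $H$, that $\dim H=k+1$. Let $H_0$ be the direction space of $H$. If (b) fails, then separation from the convex hull of the epigraph of $h|_{H\cap S}$ gives an affine function $a$ on $H$ with $a\le h$ on $H\cap S$ and $a(p)>f_h^*(p)$.

For every small $z\in H_0$, the function $f_h^*-a-\langle z,\cdot\rangle$ then attains its minimum over $H\cap B$ at some $q\in\operatorname{int}B$. By the sum rule, $\nabla a+z$ is the orthogonal projection onto $H_0$ of an element of $\partial f_h^*(q)$. By (3), the projection of $\Sigma(f_h)$ has interior points in $H_0$, which contradicts (a).

(b) ⇒ (c) Suppose that $1\le\dim\partial f_h(x)\le m$. Take $p\in\partial f_h(x)\cap\operatorname{int}B$, and let $H$ pass through $p$ and be the orthogonal complement of $\partial f_h(x)$. The measure given by (b) satisfies
$$\int h\,d\mu=f_h^*(p)=\langle x,p\rangle-f_h(x),$$
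so it is carried by the maximizers defining $f_h(x)$. Thus it is carried by $S\cap H\cap\partial f_h(x)=S\cap\{p\}=\emptyset$, which is absurd.

(c) ⇒ (d) For any convex $f:\mathbb R^n\to\mathbb R$, the set $\{x:\dim\partial f(x)\ge n-k\}$ is countably $k$-rectifiable [19].

(d) ⇒ (a) This is clear. □

Statement (b) is trivial for $k=n-1$, and $\Sigma(f_h)\neq\emptyset$ by (3). Taking the least $k$ for which (a) holds, we obtain the following.

**Corollary 2.2.** *The number $k:=\dim\Sigma(f_h)$ belongs to $\{0,\dots,n-1\}$, and statements* (a)–(d) *hold for this $k$.*

## 3. The two singular sets of a compact convex set

No regularity is assumed in this section.

**Theorem 3.1.** *Let $C\subset\mathbb R^n$ be a nonempty compact convex set that is not a ball, with inradius $r$ and circumradius $R$. Put $k:=\dim M_C$ and $l:=\dim N_C$. Then:*

(a) $M_C-N_C\supseteq(R-r)\operatorname{int}B$.

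(b) $k+l\ge n$.

(c) *If $k+l=n$, then $\mathcal H^k(M_C)\,\mathcal H^l(N_C)\ge\kappa_n(R-r)^n$.*

*Proof.* The function
$$G(p):=\Delta_C^*(p)+F_C^*(-p)$$
is convex and continuous on $B$. By (1), on $S$ it equals $\sigma_C(p)+\tau_C(-p)=0$. Moreover,
$$G(0)=-\min\Delta_C-\min F_C=r-R<0.$$
If $\|z\|<R-r$, then $G-\langle z,\cdot\rangle$ is smaller at $0$ than anywhere on $S$. It therefore attains its minimum at some $p\in\operatorname{int}B$. Hence, by (3),
$$z\in\partial\Delta_C^*(p)-\partial F_C^*(-p)\subseteq M_C-N_C.$$
This proves (a).

By Corollary 2.2, the set $M_C\times N_C$ is countably $(k+l)$-rectifiable. Its image under $(x,y)\mapsto x-y$ has interior points, which proves (b).

If $k+l=n$, the Jacobian of this map on a product of tangent planes is a determinant of unit vectors, so its absolute value is at most $1$. The sets $M_C$ and $N_C$ are Borel and countably rectifiable, so $\mathcal H^n(M_C\times N_C)=\mathcal H^k(M_C)\mathcal H^l(N_C)$ by [11, 3.2.23]. Thus (c) follows from (a) and the area formula. □

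**Remark 3.2.** The radius in (a) cannot be increased. For the upper half of the unit disc one has $R-r=1/2$,
$$M_C=\{(s,(1-s^2)/2):|s|\le1\},\qquad N_C=\{(0,t):t\ge0\},$$
and $(0,t)\notin M_C-N_C$ for $t>1/2$.

**Proposition 3.3.** *If $k,l\in\{1,\dots,n-1\}$ and $k+l\ge n$, there is a convex body with real analytic boundary such that $\dim M_C=k$ and $\dim N_C=l$.*

*Proof.* Choose a symmetric matrix $A$ whose smallest eigenvalue $\lambda$ has multiplicity $n-k$ and whose largest eigenvalue $\Lambda>\lambda$ has multiplicity $n-l$. For large $c$, the function $c+\langle Au,u\rangle$ on $S$ is the support function of a body $C$ with analytic boundary [18, Section 2.5].

The convex function $c+\lambda+\langle(A-\lambda I)p,p\rangle$ equals $\sigma_C$ on $S$ and is constant on chords parallel to $\ker(A-\lambda I)$. By (2), it equals $\Delta_C^*$ on $B$. By (3), $M_C=2(A-\lambda I)(\operatorname{int}B)$. In the same way, $N_C=2(\Lambda I-A)(\operatorname{int}B)$. □

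If $C$ has constant width $w$, then (1) gives $F_C=\Delta_C+w$. Hence Theorem 3.1 has the following consequence.

**Corollary 3.4.** *If $C$ has constant width and is not a ball, then $M_C=N_C$ and $\dim M_C\ge n/2$.*

## 4. The medial axis of a smooth body of constant width

For smooth bodies, the factor $1/2$ in Corollary 3.4 can be raised to $2/3$.

**Theorem 4.1.** *Let $C\subset\mathbb R^n$ be a body of constant width that is not a ball, and assume that $\sigma_C$ is of class $C^3$ on $S$. Then*
$$\dim M_C\ge\frac{2n-1}{3}.$$

The hypothesis holds whenever the boundary of $C$ is of class $C^3$, because its principal curvatures are then at least $1/w$.

The proof studies the set where $C$ touches its inscribed sphere. We need some terminology and two lemmas. For $u\in S$, let
$$\ell_u(v):=1-\langle u,v\rangle,$$
which equals $\frac12\|v-u\|^2$ for $v\in S$. A *blow-up* of a compact set $X\subseteq S$ at $u\in X$ is a Painlevé–Kuratowski limit of sets $(X-u)/t_i$ with $t_i\downarrow0$. Blow-ups exist [17, Theorem 4.18], and they are contained in the Bouligand tangent cone $\operatorname{Tan}(X,u)\subseteq u^\perp$.

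Let $\psi:X\to\mathbb R$ be continuous and $m\ge1$. We say that $(X,\psi)$ has *property* $(P_m)$ if, for every measure $\mu$ on $X$, with barycenter $p$, and every subspace $W$ with $\dim W\le m$, there is a measure $\nu$ on $X\cap(p+W^\perp)$ with barycenter $p$ and $\int\psi\,d\nu\ge\int\psi\,d\mu$.

**Lemma 4.2.** *Let $(X,\psi)$ have property $(P_m)$, and let $u\in X\ne\{u\}$. Assume that, for some quadratic form $Q$,*
$$\psi(v)=\tfrac12Q(v-u)+o(\|v-u\|^2)\qquad(v\in X,\ v\to u),$$
*and put $\rho:=\sup_{X\setminus\{u\}}\psi/\ell_u$. Then $\rho$ is finite and $Q\le\rho\|\cdot\|^2$ on $\operatorname{Tan}(X,u)$. Moreover, for every blow-up $Y$ of $X$ at $u$, every $t>0$ and every subspace $W$ with $\dim W\le m-1$, there is a measure with barycenter $0$ on the set*
$$\{e\in S\cap W^\perp:\ te\in Y,\ Q(e)=\rho\}.$$

*Proof.* The first two assertions are immediate. Let $Y=\lim(X-u)/t_i$ and $s_i:=tt_i$. For large $i$, let $v_i$ maximize $\psi/\ell_u$ over $\{v\in X:\|v-u\|\ge\sqrt{s_i}\}$. The maximum values $\rho_i$ tend to $\rho$.

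Let $\mu_i$ give mass $s_i^2/\|v_i-u\|^2$ to $v_i$ and the remaining mass to $u$, and let $p_i$ be its barycenter. Then
$$\ell_u(p_i)=\tfrac12s_i^2,\qquad\|p_i-u\|\le s_i^{3/2},\qquad\int\psi\,d\mu_i=\tfrac12\rho_is_i^2.$$
Apply $(P_m)$ to $\mu_i$ and $W+\mathbb Ru$. The resulting measure is carried by points $v\in X$ with $\|v-u\|=s_i$ and $v-p_i\perp W$. Its image under $v\mapsto(v-u)/s_i$ is a measure on $S$.

Let $\nu$ be a weak cluster point of these images. It has barycenter $0$, it is carried by $\{e\in S\cap W^\perp:te\in Y\}$, and $\int Q\,d\nu\ge\rho$. Since $Q\le\rho$ on its support, equality holds there. □

**Lemma 4.3.** *In the situation of Lemma 4.2, let $T$ be a subspace containing $\operatorname{Tan}(X,u)$. Assume that $\rho$ is the largest eigenvalue of $Q|_T$ and that its eigenspace $E$ has dimension exactly $m$. Then $E\subseteq\operatorname{Tan}(X,u)$, and for every $\varepsilon>0$ there is $v\in X\setminus\{u\}$ with*
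$$v-u\perp E,\qquad\psi(v)>(\rho-\varepsilon)\ell_u(v).\tag{4}$$

*Proof.* Let $e\in E$ be a unit vector, and apply Lemma 4.2 with $W:=E\cap e^\perp$. The measure obtained is carried by $\{e,-e\}$ and has barycenter $0$. Hence $\pm e\in\operatorname{Tan}(X,u)$.

Let $e_1,\dots,e_m$ be an orthonormal basis of $E$. We can now choose $2m$ points $v\in X\setminus\{u\}$, satisfying the inequality in (4), whose directions $(v-u)/\|v-u\|$ are as close as we wish to $\pm e_1,\dots,\pm e_m$. Then $0$ is in the convex hull of the projections of the vectors $v-u$ onto $E$. So some measure on these points has its barycenter in $u+E^\perp$ and gives a positive integral to $\psi-(\rho-\varepsilon)\ell_u$.

Since $\ell_u$ is affine, $(P_m)$ provides a measure on $X\cap(u+E^\perp)$ for which this integral is positive too. Some point $v$ of its support satisfies (4), and necessarily $v\ne u$. □

*Proof of Theorem 4.1.* Put $k:=\dim M_C$ and $m:=n-1-k$. The assertion is equivalent to $k\ge2m+1$. Suppose instead that $k\le2m$. Then $m\ge1$, because $k\ge1$.

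Translate $C$ so that $\Delta_C$ attains its minimum $-r$ at the origin, and put
$$h:=\sigma_C|_S-r\ge0,\qquad K:=h^{-1}(0).$$
Then $0\in\partial\Delta_C(0)=\operatorname{conv}K$. The sum $h(u)+h(-u)$ is constant, and it is positive because $C$ is not a ball. Hence
$$K\cap(-K)=\emptyset.\tag{5}$$

We have $\Sigma(f_h)=M_C$ and $\Sigma(f_{-h})=-N_C=-M_C$, so Theorem 2.1(b) holds for both $h$ and $-h$. For $-h$, it says that $(S,h)$ has property $(P_m)$. For $h$, note that $f_h^*=0$ on $\operatorname{conv}K$, and that a measure with $\int h\,d\nu=0$ is carried by $K$. It follows that $(K,\psi)$ has property $(P_m)$ for every affine function $\psi$.

*Step 1: the affine hull of $K$ has dimension at least $2m+2$.*

Put $D:=\operatorname{conv}K$, and let $p$ be an extreme point of the nonempty compact convex set $D\cap(-D)$. By (5), $p\notin S$. Let $\Phi$ and $\Phi'$ be the faces of $D$ and $-D$ that contain $p$ in their relative interiors.

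Suppose that $\dim\Phi\le m$, and apply $(P_m)$ with $W$ the direction space of $\Phi$. This gives a measure on $K\cap(p+W^\perp)$ with barycenter $p$. Such a measure is carried by the face $\Phi$, hence by $\{p\}$, contradicting $p\notin S$. So $\dim\Phi\ge m+1$, and likewise $\dim\Phi'\ge m+1$.

Since $p$ is extreme, the direction spaces of $\Phi$ and $\Phi'$ meet only at $0$. Both lie in $\operatorname{span}K$, which is the affine hull of $K$ because $0\in D$. This completes Step 1.

*Step 2: the Hessian of $h$ on $K$.*

For $u\in K$, let $A(u)$ be the Hessian of $h$ at $u$. It is a positive semidefinite operator on $u^\perp$. Put
$$\rho(u):=\sup_{S\setminus\{u\}}h/\ell_u>0.$$
By Lemma 4.2, applied to $(S,h)$, the number $\rho(u)$ is the largest eigenvalue of $A(u)$, and its multiplicity is at least $m$. In particular, $\rho$ is continuous on $K$, and
$$\dim\ker A(u)\le n-1-m=k\le2m.\tag{6}$$

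*Step 3: for every $u\in K$, the space $T:=\ker A(u)$ has dimension $2m$ and is the sum of two subspaces contained in $\operatorname{Tan}(K,u)$.*

The gradient of $h$ is of class $C^2$ and vanishes on $K$. By the implicit function theorem, a neighbourhood of $u$ in $K$ lies in a $C^2$ submanifold $Z\subset S$ with $T_uZ=T$.

The projection of $(v-u)/\ell_u(v)$ onto $T^\perp$ is not constant for $v\in K\setminus\{u\}$. Indeed, if it were a constant vector $b$, then $K\subseteq u+T+\mathbb Rb$, which contradicts Step 1 and (6). So there is $\xi\perp T$ such that $\langle\xi,v-u\rangle/\ell_u(v)$ is not constant on $K\setminus\{u\}$.

Extend $\xi$ to a continuous normal field $\xi(z)$ of $Z\subset\mathbb R^n$ near $u$, and put $\psi_z(v):=\langle\xi(z),v-z\rangle$. Let $Q_z$ be the second fundamental form of $Z$ at $z$ in the direction $\xi(z)$, composed with the orthogonal projection onto $T_zZ$. It depends continuously on $z$. As $v,v'\to z$ in $Z$, Taylor's formula gives
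$$\psi_{v'}(v)=\tfrac12Q_z(v-v')+o(\|v-v'\|^2),\qquad d_{T_zZ}(v-v')=o(\|v-v'\|).\tag{7}$$

For $z\in K$ near $u$, let $\rho_+(z)$ and $\rho_-(z)$ be the supremum and the infimum of $\psi_z/\ell_z$ on $K\setminus\{z\}$. The function $\rho_+$ is lower semicontinuous and $\rho_-$ is upper semicontinuous. Hence $\rho_-<\rho_+$ near $u$. Let $\lambda_+(z)$ and $\lambda_-(z)$ be the largest and the smallest eigenvalue of $Q_z$ on $T_zZ$, with eigenspaces $E_\pm(z)$. Lemma 4.2, applied to $(K,\pm\psi_z)$, gives
$$\lambda_-(z)\le\rho_-(z)<\rho_+(z)\le\lambda_+(z).\tag{8}$$
Call $z$ *good* if $\dim Z=2m$, $\rho_\pm(z)=\lambda_\pm(z)$ and $\dim E_\pm(z)=m$. By Lemma 4.3, Step 3 will follow once we know that $u$ is good.

We first show that every point $z\in K$ near $u$ at which both $\rho_+$ and $\rho_-$ are continuous is good. Let $Y$ be a blow-up of $K$ at $z$, let $L:=\operatorname{span}Y\subseteq T_zZ$, and put
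$$q:=Q_z-\rho_+(z)\|\cdot\|^2.$$
We also write $q$ for the associated bilinear form. For $v,v'\in K$ near $z$ we have $\psi_{v'}(v)\le\rho_+(v')\ell_{v'}(v)$. Rescaling this inequality, and using (7) and the continuity of $\rho_+$ at $z$, we get
$$q(y-y')\le0\qquad(y,y'\in Y).\tag{9}$$

Fix a subspace $W$ with $\dim W\le m-1$, and for $t>0$ let $\nu_t$ be the measure given by Lemma 4.2. On its support, $q(e)=0$ and $te\in Y$. For any $y'\in Y$, inequality (9) with $y=te$ gives
$$q(e,y')\ge-\frac{|q(y')|}{2t}.$$
Since $\nu_t$ has barycenter $0$, it follows that
$$\int|q(e,y')|\,d\nu_t(e)\le\frac{|q(y')|}{t}.$$
Take a weak cluster point of $\nu_t$ as $t\to\infty$. Any vector $e$ in its support is a unit vector of $L\cap W^\perp$ with $q(e,\cdot)=0$ on $L$. As $W$ was arbitrary, $\rho_+(z)$ is an eigenvalue of $Q_z|_L$ of multiplicity at least $m$. Replacing $\xi$ by $-\xi$ gives the same for $\rho_-(z)$. These eigenvalues are distinct, and $\dim L\le\dim Z\le2m$. Hence $L=T_zZ$ and $z$ is good.

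The continuity points of a real-valued semicontinuous function on a locally compact metric space form a residual set. So there are good points $z_i\to u$. By continuity of $Q_z$ and by (8), the form $Q_u|_T$ has exactly the two distinct eigenvalues $\lambda_\pm(u)$, each of multiplicity $m$, and $E_\pm(z_i)\to E_\pm(u)$.

Lemma 4.3, applied at $z_i$, gives $v_i\in K\setminus\{z_i\}$ with
$$v_i-z_i\perp E_+(z_i),\qquad\psi_{z_i}(v_i)>\big(\lambda_+(z_i)-1/i\big)\ell_{z_i}(v_i).$$
We may assume that $v_i\to v\in K$. If $v=u$, then by (7) any cluster point $e$ of $(v_i-z_i)/\|v_i-z_i\|$ belongs to $T\cap E_+(u)^\perp=E_-(u)$ and satisfies $Q_u(e)\ge\lambda_+(u)$. This is impossible. Thus $v\ne u$ and $\psi_u(v)\ge\lambda_+(u)\ell_u(v)$, so $\rho_+(u)=\lambda_+(u)$. In the same way, $\rho_-(u)=\lambda_-(u)$. Hence $u$ is good.

*Step 4: the contradiction.*

Let $u$ maximize $\rho$ on $K$, and let $E$ be the eigenspace of $A(u)$ for $\rho(u)$. By (6) and Step 3, we have $k=2m$, $\dim E=m$ and
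$$u^\perp=\ker A(u)\oplus E.$$
Apply Lemma 4.3 to $(S,h)$ and let $\varepsilon\to0$. The points obtained cannot accumulate at $u$, since a limiting direction $e$ would lie in $\ker A(u)$ and satisfy $\langle A(u)e,e\rangle\ge\rho(u)$. We thus obtain $v\in S\setminus\{u\}$ with $v\perp E$ and $h(v)=\rho(u)\ell_u(v)$.

For every $z\in K$,
$$\rho(u)\ell_u(v)=h(v)\le\rho(z)\ell_z(v)\le\rho(u)\ell_z(v),$$
that is,
$$\langle v,z-u\rangle\le0\qquad(z\in K).\tag{10}$$
Hence $v$ is orthogonal to every subspace contained in $\operatorname{Tan}(K,u)$. By Step 3, $v\perp\ker A(u)$. Therefore $v\perp u^\perp$, and so $v=-u$. Now (10) forces $K=\{u\}$, contradicting Step 1. □

## 5. Bodies of constant width with the smallest medial axis

In the plane, equality always holds in Theorem 4.1, by Corollary 2.2. This last section shows that equality also occurs in four higher dimensions.

Let $\mathbb F$ be the real numbers, the complex numbers, the quaternions or the octonions, and let $m:=\dim_{\mathbb R}\mathbb F$. Let $V$ be the space of traceless Hermitian $3\times3$ matrices over $\mathbb F$, with scalar product $\operatorname{Re}\operatorname{tr}(XY)$. Its dimension is $n=3m+2$.

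We use the following facts [10, Chapters III and V]. Every Hermitian matrix can be written as $\sum_{j=0}^2x_jP_j$, where the $x_j$ are its real eigenvalues and $\{P_0,P_1,P_2\}$ is a Jordan frame, that is, a system of orthogonal primitive idempotents with sum $I$. The frame is unique if the eigenvalues are distinct. The primitive idempotents form the projective plane $\mathbb FP^2$, a compact manifold of dimension $2m$.

For large $c$, the function
$$h(X):=c+\operatorname{tr}X^3\qquad(X\in V,\ \|X\|=1)$$
is the support function of a body $C_{\mathbb F}$ with real analytic boundary. Since the cubic is odd, $C_{\mathbb F}$ has constant width $2c$. Up to a factor, this cubic is the one that defines Cartan's isoparametric hypersurfaces [6].

**Theorem 5.1.** *The body $C_{\mathbb F}$ is not a ball, and its medial axis has dimension $2m+1=(2n-1)/3$.*

*Proof.* Given a Jordan frame, let $\Pi\subset V$ be the plane of its traceless linear combinations. The unit circle of $\Pi$ consists of the matrices
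$$X_\theta:=\sqrt{2/3}\,\sum_{j=0}^2\cos(\theta+2\pi j/3)P_j,$$
and $h(X_\theta)=c+\cos(3\theta)/\sqrt6$. This is not the support function of a disc, so $C_{\mathbb F}$ is not a ball.

Let $Y\in V$ have distinct eigenvalues. We claim that $\langle Y,X\rangle-h(X)$ has only one maximizer on the unit sphere. At a maximizer $X$, the Lagrange condition reads
$$Y=3X^2-I+aX$$
for some $a\in\mathbb R$. So any frame of $X$ is a frame of $Y$, and $X$ lies in the plane $\Pi$ determined by $Y$.

After reordering the frame, we may write $Y=sX_\alpha$ with $s>0$ and $0<\alpha<\pi/3$. We must then maximize
$$s\cos(\theta-\alpha)-\cos(3\theta)/\sqrt6.$$
The second term is invariant under the dihedral group that permutes the frame. Within each orbit of this group, the first term is strictly largest at the point of $[0,\pi/3]$. Hence every maximizer lies in this interval, and it satisfies
$$s\sin(\theta-\alpha)=3\sin(3\theta)/\sqrt6.$$
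This equation forces $\alpha<\theta<\pi/3$. On that interval the function
$$\frac{\sin(\theta-\alpha)}{\sin3\theta}=\frac{\cos\alpha-\sin\alpha\cot\theta}{3-4\sin^2\theta}$$
is strictly increasing, which proves the claim.

The medial axis is therefore contained in the set of matrices with a multiple eigenvalue,
$$\{t(P-I/3):t\in\mathbb R,\ P\in\mathbb FP^2\}.$$
This set has dimension at most $2m+1$. Theorem 4.1 gives the opposite inequality. □

**Corollary 5.2.** *For $n\in\{2,3,4,5,7,8,13,14,25,26\}$, the least dimension of the medial axis of a body of constant width in $\mathbb R^n$ that has a $C^3$ support function and is not a ball equals $\lceil(2n-1)/3\rceil$.*

*Proof.* The lower bound is Theorem 4.1. For $n=2,3$ it equals $n-1$, so every such body attains it. For $n=5,8,14,26$, apply Theorem 5.1.

For $n=3m+1$ with $m\in\{1,2,4,8\}$, project $C_{\mathbb F}$ orthogonally onto a hyperplane $H\subset V$ containing a plane $\Pi$ as above. The projection has support function $h|_{H\cap S}$, so it has constant width and is not a ball. By Theorem 2.1(b), the conjugate of its oriented distance function is $f_h^*|_H$. By (3) and the sum rule, its medial axis is contained in the projection of that of $C_{\mathbb F}$. Its dimension is thus at most $2m+1=\lceil(2n-1)/3\rceil$. □

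**Remark 5.3.** For $n=2,3,5$, Corollary 3.4 shows that the same minimum holds without any smoothness assumption. We do not know whether smoothness can be dropped from Theorem 4.1 in general. Nor do we know the minimum in the dimensions not listed in Corollary 5.2, or whether equality in Theorem 4.1 forces $n\in\{2,5,8,14,26\}$.
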